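# Testing Whether Many Distributions Form k Clusters from Passive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ unknown distributions on $n$ symbols, where each sample comes from a uniformly random member of the collection. The goal is to decide whether the collection has at most $k$ distinct members or is $\varepsilon$-far from every such collection. Levi, Ron and Rubinfeld introduced this model, treated $k=1$, and left $k>1$ open. We show that for large alphabets the sample complexity is
$$\tilde\Theta\left(\frac{n^{2/3}m^{1/3}k^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nmk}}{\varepsilon^2}\right).$$
When $m\le n^{2/3}$, this holds for all small $\varepsilon$ and all $k$ up to a constant fraction of $m$. It also holds over wide ranges of $k$ when $m$ is larger. Each distribution thus needs as many samples as a closeness test on $nk/m$ symbols. Our tester works for all parameters at the price of an additional term, and we prove that this term cannot be removed in general.

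## 1 Introduction

Many data sets consist of a few observations from each of many sources, such as the purchases of the customers of a shop or the words of short documents. Each source is a distribution on a large alphabet, and none is observed often enough to be learned. A standard remedy is to assume that the sources fall into $k$ clusters and to pool the data within each cluster. This paper asks how much data is needed to check that assumption. The answer depends on how the data is collected, and two models were proposed in [1].

**Query model.** The tester chooses which distribution supplies each sample. It can therefore inspect a few distributions closely and ignore the others.

**Sampling model.** Each sample comes from a random distribution, whose index is revealed. This describes data that has already been logged. The samples are spread evenly, and there may be too few to compare any two distributions.

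### 1.1 Prior Work

For $k=1$, Levi, Ron and Rubinfeld [1] gave nearly tight bounds in both models. Diakonikolas and Kane [2] obtained the optimal bound $\Theta(n^{2/3}m^{1/3}/\varepsilon^{4/3}+\sqrt{nm}/\varepsilon^2)$ in the sampling model for $m\le n$. For general $k$, [1] gave a query-model tester with $\tilde O(kn^{2/3}\,\mathrm{poly}(1/\varepsilon))$ samples and left the sampling model for future work. Since a closeness test needs $\Theta(n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2)$ samples [3], comparing distributions in pairs costs $\Omega(mn^{2/3})$ in the sampling model.

Kumar, Pote and Scarlett [4] recover a constant number of separated clusters in the query model. Canonne et al. [5] verify non-clusterability with the help of a prover. We know of no earlier result that determines the dependence on $k$ in the sampling model.

We use several known tools. Splitting frequent symbols is from [2], and our rule for finding large entries is in the spirit of minimum distance estimation [14]. The self-normalized inequalities follow [12, 13]. The hard distributions build on [3, 6, 7], and moment matching for counting problems is from [8, 9]. Polynomial dependence on the reciprocal of a range size appears in [10]. Hiding a perturbation behind rare large probabilities is a device from tolerant testing [7, 11].

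### 1.2 Our Results

Throughout the paper, let
$$\Phi=\frac{n^{2/3}m^{1/3}k^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nmk}}{\varepsilon^2}.$$

1. We prove that $\Omega(\Phi/\log^3(2k))$ samples are necessary.

2. We give a tester for all $n,m,k,\varepsilon$. It uses $\tilde O(\Phi)$ samples unless $n/m<k<\min\{m^2/n,\ m/n^{1/4}\}$, a window that is empty when $m\le n^{2/3}$. This improves on pairwise comparison by a factor of about $(m/k)^{2/3}$ at constant $\varepsilon$.

3. The main obstacle is circular. A collision test must discount the frequent symbols of each cluster, but these are visible only after the cluster has been found and pooled. We resolve this by locating the large entries of the whole probability matrix at once, as a union of rectangles, before clustering.

4. We show that $\Phi$ is not the answer for all parameters. When $k$ is a large power of $n$, the complexity can exceed $\Phi$ by nearly $\sqrt n$, which nearly matches our general upper bound.

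## 2 Model

Let $D=(D_1,\dots,D_m)$ be distributions on $[n]$. We view $D$ as a matrix with one row per distribution and one column per symbol. A *sample* is a pair $(i,x)$, where $i$ is uniform in $[m]$ and $x\sim D_i$. For $1\le k\le m$, define
$$\mathrm{dist}_k(D)=\min_{c_1,\dots,c_k}\ \frac1m\sum_{i=1}^m\min_{l}\ \mathrm{TV}(D_i,c_l),$$
where the centers $c_l$ are distributions on $[n]$.

The collection is *$k$-clusterable* if $\mathrm{dist}_k(D)=0$, and *$\varepsilon$-far* if $\mathrm{dist}_k(D)\ge\varepsilon$. A tester must accept in the first case and reject in the second, each with probability at least $2/3$. Let $Q^*(n,m,k,\varepsilon)$ be the least number of samples for which a tester exists.

### 2.1 Remarks on the model

1. Clusters may have any sizes, and different clusters may be arbitrarily close.
2. This is the clusterability property of [1] with cluster radius zero and uniform weights.
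3. Only samples are counted. Our tester uses exhaustive search and takes exponential time.

## 3 Main Results

### 3.1 Necessary and Sufficient Numbers of Samples

**Theorem 1.** There is an absolute constant $C$ such that, if $m\ge Ck$, $n\ge C\log(2k)$ and $\varepsilon\le1/C$, then
$$Q^*\ge\frac{\Phi}{C\log^3(2k)}.$$

The proof is in Section 5.2. It divides the rows into many groups and hides the number of clusters in each group.

**Theorem 2.** For all $n,m,k$ and $\varepsilon\in(0,1]$,
$$Q^*=O\left(\log^4(2mn)\left[\Phi+\frac m{\varepsilon^2}+m\min\left\{\frac k{\varepsilon^2},\frac{\sqrt n}{\varepsilon}\right\}\right]\right).$$

The tester is described in Section 4 and analyzed in Section 5.3.

**Corollary.** Under the conditions of Theorem 1, $Q^*=\tilde\Theta(\Phi)$ whenever $k\le n/m$, or $k\ge m^2/n$, or $k\ge m/n^{1/4}$. One of these always holds if $m\le n^{2/3}$. For constant $\varepsilon$, the conclusion holds for every $k$ if $m\le n^{3/4}$.

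To see this, put $n_*=nk/m$, so that $\Phi/m=n_*^{2/3}/\varepsilon^{4/3}+\sqrt{n_*}/\varepsilon^2$. In each case below $n_*\ge1$, which absorbs the term $m/\varepsilon^2$.

- If $k\le n/m$, then $k\le\sqrt{n_*}$.
- If $k\ge m^2/n$, the minimum in Theorem 2 is at most $(k/\varepsilon^2)^{1/3}(\sqrt n/\varepsilon)^{2/3}\le n_*^{2/3}/\varepsilon^{4/3}$.
- If $k\ge m/n^{1/4}$, then $\sqrt n\le n_*^{2/3}$.
- If $m\le n^{3/4}$ and $k<m/n^{1/4}$, then $k\le(n/m)^2$. Hence $k\le n_*^{2/3}$, which suffices for constant $\varepsilon$.

### 3.2 More Clusters than Symbols

**Theorem 3.** Fix an integer $j\ge2$, and let $k=n^j$, $m=n^{j+1}$ and $\varepsilon=1/20$. As $n\to\infty$,
$$Q^*=\Omega\left(m\,n^{1/2-1/(2j)}/\log^3n\right).$$

Note that here $\Phi+m/\varepsilon^2=O(m)$, while Theorem 2 gives $\tilde O(m\sqrt n)$. So the last term of Theorem 2 cannot be dropped. The proof is in Section 5.4.

Table 1 summarizes the results.

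| | $k=1$, $m\le n$ [1, 2] | General $k$, $m\le n^{3/4}$ | $k=n^j$, $m=nk$ |
|---|---|---|---|
| Necessary | $n^{2/3}m^{1/3}$ | $n^{2/3}m^{1/3}k^{2/3}$ | $mn^{1/2-1/(2j)}$ |
| Sufficient | $n^{2/3}m^{1/3}$ | $n^{2/3}m^{1/3}k^{2/3}$ | $mn^{1/2}$ |

*Table 1: Numbers of samples for small constant $\varepsilon$, up to logarithmic factors.*

## 4 Algorithm

Let $C_0$ be a large constant, and let $C_1$ be a sufficiently large constant given $C_0$. Set $L=C_0\log(2mn)$ and
$$s=C_1L^4\left[\frac\Phi m+\frac1{\varepsilon^2}+\min\left\{\frac k{\varepsilon^2},\frac{\sqrt n}\varepsilon\right\}\right].$$
The other parameters are
$$\sigma=L\left(\frac mn+\frac1s\right),\qquad d=4s\sigma,\qquad \kappa=L+\frac{2s}n,\qquad M=\min\{kd,m\kappa\},$$
$$Z_0=\frac{16ms^2}n+128L^2(ks+M),\qquad \tau=\frac{\varepsilon^2ms^2}{nL}.$$

A *batch* is the matrix of counts of $\mathrm{Poi}(ms)$ fresh samples. Its entries are independent Poisson variables with means $\lambda_{ix}=sD_i(x)$. For a matrix $V$ and a set of cells $R$, let $V(R)$ be the sum of $V$ over $R$.

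Given weights $w_{ix}$, two batches $X,Y$ and a partition $P$ of the rows, define
$$T_{X,Y}(P)=\sum_{B\in P}\sum_{i\in B}\sum_x w_{ix}(X_{ix}-\bar X_x)(Y_{ix}-\bar Y_x),$$
where a bar denotes the average over the rows of $B$.

---

**Cover, Cluster and Check (CCC)**

(i) *Split.* Draw $\min\{n,\lceil ms\rceil\}$ samples. Replace a symbol seen $t$ times by $t+1$ copies, and send each later occurrence of it to a uniformly random copy. The new alphabet has size $N\in[n,2n]$. From now on $D$ denotes the split collection.

(ii) *Cover.* Draw a batch $V$. For each $p\in\{1/N,2/N,4/N,\dots\}$ with $p\le1$, let $\mathcal R_p$ be the family of unions of at most $k$ rectangles $B\times H$ with disjoint row sets, $|B|\le\sigma/p$ and $|H|\le1/p$. Put $E_p=L(k/p+\min\{m,k\sigma/p\})$. Choose $R_p\in\mathcal R_p$ such that
$$V(R\setminus R_p)\le2sp\,|R\setminus R_p|+E_p\quad\text{for all }R\in\mathcal R_p.\tag{1}$$
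If there is no such set, take $R_p=\emptyset$. Define the weights by
$$\frac1{w_{ix}}=1+\frac NsV_{ix}+\sum_pNp\,\mathbf 1_{(i,x)\in R_p}.$$

(iii) *Cluster.* Draw batches $X,Y$. Let $\hat P$ minimize $T_{X,Y}(P)$ over partitions with at most $k$ parts.

(iv) *Check.* Draw batches $X',Y'$. Accept if and only if $T_{X',Y'}(\hat P)<2\tau$ and $\sum_{i,x}w_{ix}X'_{ix}Y'_{ix}\le100Z_0$.

---

**Remark.** Step (ii) need not identify the clusters, and two equal rows may receive different weights. It only has to cover most of the large entries. This is possible because those entries form a set with a short description.

## 5 Proofs

### 5.1 Notation

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2mn)$.

If $U$ has mean $\mu$ and is Poisson, or a sum of independent variables in $[0,1]$, the Chernoff bound gives
$$\Pr(U\ge2\mu+t)\le e^{-t},\qquad\Pr(U\le\mu/2-t)\le e^{-t}.\tag{2}$$

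Let $X_i\sim\mathrm{Poi}(\lambda_i)$ be independent. For real $c_i$, put $\alpha=\sum c_i(X_i-\lambda_i)$ and $v=\sum c_i^2(X_i+\lambda_i)$. Bernstein's inequality states that, with probability at least $1-2e^{-t}$,
$$|\alpha|\le\sqrt{2t\textstyle\sum c_i^2\lambda_i}+t\max|c_i|.\tag{3}$$

Since $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, we have $E\exp(\theta\alpha-\theta^2v/2)\le1$ for all real $\theta$. Hence, for every fixed $a>0$,
$$\Pr\big(|\alpha|>\sqrt{2at},\ v\le a\big)\le2e^{-t}.\tag{4}$$
Integrating the same inequality over $\theta\sim\mathcal N(0,1/a)$ and using $\sqrt{a/(a+v)}\ge e^{-v/(2a)}$ gives
$$E\exp\left(\frac{\alpha^2}{2(a+v)}-\frac v{2a}\right)\le1.\tag{5}$$

We also use Markov's inequality for polynomials. If $f$ has degree at most $J$, then $\max|f'|\le(2J^2/\ell)\max|f|$ on any interval of length $\ell$.

### 5.2 Proof of Theorem 1

In this subsection $s$ and $N$ are defined afresh. We construct two random collections. The first is $k$-clusterable and the second is $\varepsilon$-far, each with probability at least $0.95$. We show that the laws of $\mathrm{Poi}(ms)$ samples from them are within $0.1$ in total variation.

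A tester using $Q\le ms/100$ samples can be run on these samples except with probability $0.02$. So the construction implies $Q^*\ge ms/100$. We first assume that $k$ exceeds a large absolute constant.

**The number of clusters in a group.** Let $J=\lceil2\log_2k\rceil+20$, $A=100J^2$ and $K=A^2$.

**Lemma 1.** There are laws $\pi_0,\pi_1$ of an integer $r\in[A,K]$ under which $1/r$ has the same first $J$ moments, and such that $E_{\pi_1}r-E_{\pi_0}r\ge K/4$.

*Proof.* The points $t=K/r$ lie in $[1,A]$, include $1$, $2$ and $A$, and have gaps at most $1$. Suppose that a polynomial $f$ of degree at most $J$ satisfies $|f(t)-1/t|<1/8$ at all these points.

Let $\|f\|$ be its maximum modulus on $[1,A]$. Markov's inequality gives $|f'|\le\|f\|/40$, so $\|f\|\le9/8+\|f\|/40$ and $\|f\|<2$. Then $|f(1)-f(2)|\le1/20$, whereas the approximation forces $f(1)-f(2)>1/4$. So no such $f$ exists.

By linear programming duality, some signed measure of total variation norm $1$ on these points annihilates all polynomials of degree at most $J$ and gives $1/t=r/K$ an integral of at least $1/8$. Twice its positive part is $\pi_1$, and twice its negative part is $\pi_0$. $\square$

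**The collections.** Put $\bar r=E_{\pi_0}r+K/16$ and $G=\lfloor k/(2\bar r)\rfloor$. Then $k/(8K)\le G\le8k/K$, and $G$ exceeds any required constant. Divide the rows into $G$ groups with sizes between $m/(2G)$ and $g:=2m/G$.

Let $N=\lfloor n/2\rfloor$. We use the symbols $(x,z)$, where $x\in[N]$ is a *site* and $z\in\{\pm1\}$ is a *bit*. Given parameters $h,\gamma,\theta$, generate each group independently as follows.

- Choose a uniformly random set $H$ of $h$ *heavy* sites. Put $q_x=(1-\gamma)/h$ on $H$, and $q_x=\gamma/(N-h)$ on the other, *light*, sites.
- Draw $r$ from $\pi_0$ for the first collection, and from $\pi_1$ for the second.
- Draw independent uniform signs $u_{lx}$ for $l\in[r]$ and $x\in[N]$.
- Give each row $i$ an independent uniform *label* $(l_i,\eta_i)\in[r]\times\{\pm1\}$, and set
$$D_i(x,z)=\frac{q_x}2\left(1+z\,\theta\,\eta_i\,u_{l_ix}\mathbf 1_{x\notin H}\right).$$

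Let $c$ be a small constant, chosen before $C$, and put
$$s=c\max\left\{\frac{\sqrt{n/g}}{\varepsilon^2},\ \frac{(n/g)^{2/3}}{\varepsilon^{4/3}}\right\}.$$

- *Case 1: the first term is the maximum.* Take $h=0$, $\gamma=1$ and $\theta=2048\varepsilon$.
- *Case 2: otherwise.* Take $h=\lceil8sg\rceil$, $\gamma=2048\varepsilon\le1/2$ and $\theta=1$. Here $g<n\varepsilon^4$, so $sg\le cn$ and $h\le N/4$. Also $g\ge K$, so $sg\ge cn^{2/3}K^{1/3}$ is a large multiple of $\log(2k)$. By (2), with probability $0.99$ every group receives at most $h/2$ samples.

**Clusterability and distance.** Labels in different groups are regarded as different. Under $\pi_0$, Chebyshev's inequality shows that with probability $0.99$ there are at most $2G\bar r\le k$ labels. The first collection is then $k$-clusterable.

Under $\pi_1$, each of the following holds with probability $0.99$.

- There are at least $2G(\bar r+K/8)\ge k+GK/8$ labels, again by Chebyshev's inequality.
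- At most $GK/16$ labels have fewer than $m/(8GK)$ rows. Indeed, each of the at most $2GK$ labels has a binomial number of rows, with mean at least $m/(4GK)\ge C/32$.
- Any two labels give distributions at distance at least $\theta\gamma/8$. Indeed, at least $N/2$ sites are light for both. Their signs disagree on at least $N/8$ of these, except with probability $e^{-\Omega(N)}$. Each such site contributes at least $\theta\gamma/N$, and there are $O(k^2)$ pairs of labels.

A center is at distance less than $\theta\gamma/16$ from at most one label. Therefore
$$\mathrm{dist}_k(D)\ge\frac{GK}{16}\cdot\frac1{8GK}\cdot\frac{\theta\gamma}{16}=\varepsilon.$$

**Indistinguishability.** Call the rows and sites of the samples, without their bits, the *pattern*. Its law depends only on the heavy sets, so it is the same for both collections. Given the pattern, the bits of different groups are independent.

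Fix a group, and view its samples as the edges of a bipartite multigraph between rows and sites. For a set $F$ of edges, the conditional expectation of the product of their bits is
$$\varphi(F)=\theta^{|F|}\,\Pr(\text{all sites of }F\text{ are light}\mid\text{pattern})\;E\prod_{(i,x)\in F}\eta_iu_{l_ix}.$$

The last factor vanishes unless $F$ is *even*, meaning that all its degrees are even. For even $F$, it is the probability of an event determined by the partition of the rows of $F$ according to $l_i$. A given partition of $a$ rows into $b$ blocks has probability $r(r-1)\cdots(r-b+1)/r^a$. This is a polynomial in $1/r$ of degree less than $a$. By Lemma 1, $\varphi(F)$ is the same for both collections whenever $|F|\le J$.

We next show that $0\le\varphi(F)\le\beta^{|F|/2}$ for a suitable $\beta$. In Case 1, take $\beta=\theta^2$.

In Case 2, suppose that the group has at most $h/2$ samples. Let $\rho\ge N/(4\gamma h)\ge1$ be the ratio of the heavy mass to the light mass of a site. Consider a site seen $t$ times, and condition on which of the other observed sites are heavy. At least $h/2$ heavy sites remain to be placed, so this site is light with probability at most $(2N/h)\rho^{-t}$. If its degree in $F$ is $f\ge2$, then $t\ge f$, and this probability is at most $(2N/(h\rho^2))^{f/2}$. Multiplying over the sites of $F$, we may take $\beta=32\gamma^2h/N$.

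By Cauchy–Schwarz and Parseval's identity, the two conditional laws of the group's bits satisfy
$$4\,\mathrm{TV}^2\le\sum_{F\text{ even},\ |F|>J}\beta^{|F|}\le2^{-J}\sum_{F\text{ even}}(2\beta)^{|F|}.\tag{6}$$

Given $H$, the edges form a Poisson process. The expected number of cycles of length $2a$, counting double edges as cycles of length $2$, is at most $(gs^2\|q\|_2^2)^a$. Every even $F$ is a union of edge-disjoint cycles. For a Poisson process, the expected weighted count of ordered tuples of edge-disjoint cycles is the product of the individual expected counts. Hence
$$E\sum_{F\text{ even}}(2\beta)^{|F|}\le\exp\Big(\sum_{a\ge1}\psi^a\Big),\qquad\psi=4\beta^2gs^2\|q\|_2^2.\tag{7}$$

In Case 1, $\psi\lesssim\varepsilon^4gs^2/n=c^2$. In Case 2, $\|q\|_2^2\le2/h$, so $\psi\lesssim\varepsilon^4g^2s^3/n^2=c^3$. Thus $\psi\le1/2$. Averaging over the pattern and summing over groups, the total variation distance is at most $0.01+G\sqrt{e\,2^{-J}}<0.1$.

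Since $g\le16Km/k$, we have $ms\gtrsim\Phi/K^{2/3}$. This proves the theorem for large $k$.

For bounded $k$, use one group, with $G=1$, $g=m$ and $r=K=k$. Obtain the first collection by setting $\theta=0$, so that all its rows are equal. The second has $2k\ge k+GK/8$ labels, and the same calculation shows that it is $\varepsilon$-far. The first sum in (6) now runs over all nonempty even $F$. By (7) its expectation is at most $e^{2\psi}-1$, which is small. $\square$

### 5.3 Proof of Theorem 2

For a set $B$ of $b$ rows, write $e_{ix}=\lambda_{ix}-\bar\lambda_x$ and define
$$W(B)=\sum_{i\in B,\,x}w_{ix}e_{ix}^2,\qquad Z(B)=\sum_{i\in B,\,x}w_{ix}\lambda_{ix}^2.$$
Let $W(P)=\sum_{B\in P}W(B)$ and $Z=Z([m])$. For fixed weights and a fixed partition, $E\,T_{X,Y}(P)=W(P)$.

Substituting the definition of $s$ shows that
$$\tau\ge C_2\left(\sqrt{LkZ_0}+L^2M+\kappa\right),\qquad Z_0\ge C_2\kappa,\tag{8}$$
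where $C_2$ can be made arbitrarily large by increasing $C_1$. Indeed, $M\ge k$, so $\sqrt{LkZ_0}\lesssim s\sqrt{Lkm/n}+L^{3/2}k\sqrt s+L^{3/2}M$. The two terms of $\Phi$ take care of the first two summands. The remaining terms follow from $kd=4kL(1+ms/n)$ and $m\kappa=m(L+2s/n)$.

Splitting preserves $\mathrm{dist}_k$, because neither splitting nor merging symbols increases total variation distance. By (2), with probability $0.99$ the split collection satisfies
$$\sum_iD_i(x)\le\sigma\quad\text{for every }x.\tag{9}$$
We condition on this event.

**Lemma 2 (the weights).** With probability $0.97$,
$$\sum_{i,x}\frac1{w_{ix}}\le mnL\qquad\text{and}\qquad w_{ix}\lambda_{ix}\le\kappa\ \text{ for all }i,x,\tag{10}$$
and, if $D$ is $k$-clusterable, also $Z\le Z_0$.

*Proof.* Each $R_p$ has at most $m/p$ cells, and with probability $0.99$ the batch $V$ has at most $100ms$ samples. This gives the first bound. By (2), with probability $0.99$ all cells satisfy $\lambda_{ix}\le2V_{ix}+L$, which gives the second.

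Counting rectangles gives
$$\log|\mathcal R_p|\le\frac kp\log(N+1)+\min\Big\{m\log(k+1),\ \frac{k\sigma}p\log(m+1)\Big\}\le\frac{E_p}4.$$
By (2) and a union bound, with probability $0.99$ we have, for all $p$ and all $R,R'\in\mathcal R_p$,
$$\tfrac12\lambda(R\setminus R')-E_p\le V(R\setminus R')\le2\lambda(R\setminus R')+E_p.\tag{11}$$

Suppose that $D$ is $k$-clusterable, and let $S_p=\{(i,x):D_i(x)\ge p\}$. Each cluster contributes one rectangle to $S_p$. If nonempty, this rectangle has at most $1/p$ columns and, by (9), at most $\sigma/p$ rows. So $S_p$ and $S_{8p}$ belong to $\mathcal R_p$.

By (11), the choice $R_p=S_p$ satisfies (1). The set actually chosen therefore satisfies (1) too. For $U=S_{8p}\setminus R_p$ we obtain
$$\tfrac12\lambda(U)-E_p\le2sp|U|+E_p\le\tfrac14\lambda(U)+E_p,$$
and so $\lambda(U)\le8E_p$.

A cell with $D_i(x)<8/N$ has $w_{ix}\lambda_{ix}\le16s/N$. The same holds for a cell of $R_p$ with $8p\le D_i(x)<16p$. These cells contribute at most $16ms^2/n$ to $Z$. For each $p$, the other cells with $8p\le D_i(x)<16p$ contribute at most
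$$\min\{16sp,\kappa\}\cdot8E_p\le128L(ks+M).$$
There are at most $L$ values of $p$. $\square$

We now fix weights satisfying Lemma 2. Write $X=\lambda+\xi$ and $Y=\lambda+\zeta$. Expanding the statistic gives
$$T_{X,Y}(P)=W(P)+\sum_{i,x}w_{ix}\xi_{ix}\zeta_{ix}+\mathcal E(P).\tag{12}$$
The middle term does not depend on $P$. Each part $B$ contributes seven terms to $\mathcal E(P)$. Up to signs and exchanging $\xi$ with $\zeta$, they have the forms
$$\mathrm I=\sum_{i,x}w_{ix}e_{ix}\xi_{ix},\qquad \mathrm{II}=\sum_{i,x}\overline{(we)}_x\,\xi_{ix},\qquad \mathrm{III}=\frac1b\sum_x\Big(\sum_ic_{ix}\xi_{ix}\Big)\Big(\sum_i\zeta_{ix}\Big).$$
Here $i$ ranges over $B$, and either $c_{ix}=w_{ix}$ or $c_{ix}=\bar w_x$.

We record three deterministic bounds. Put $W_x=\sum_{i\in B}w_{ix}e_{ix}^2$. Since $w\le1$, Cauchy–Schwarz and (10) give
$$\overline{(we)}_x^{\,2}\le\frac{\bar w_xW_x}b,\qquad b\,\bar w_x\bar\lambda_x\le b\kappa+\sqrt{bW(B)}.\tag{13}$$
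Also $\sum_{i,x}w_{ix}\bar\lambda_x^2\le2Z(B)+2W(B)$. So for both choices of $c$,
$$\Gamma:=\sum_x\bar\lambda_x\sum_ic_{ix}^2\lambda_{ix}\le2Z(B)+2W(B).\tag{14}$$

**Lemma 3 (the partition).** If $D$ is $k$-clusterable, then with probability $0.98$,
$$W(\hat P)\lesssim\sqrt{LkZ}+L^2M.$$

*Proof.* Let $\mathcal G$ be the event that both $X+\lambda$ and $Y+\lambda$ have entries at most $3\lambda_{ix}+L$ and column sums at most $d$. By (2) and (9), $\Pr(\mathcal G)\ge0.99$.

For each set $B$ of size $b$, we bound its terms on $\mathcal G$ with failure probability $O(e^{-t})$, where $t=bL$. There are at most $m^b$ such sets, so the bounds hold for all $B$ simultaneously.

Put $\Delta_B=\min\{d,\ 4b\kappa+3\sqrt{bW(B)}\}$ and
$$v_x=\sum_{i\in B}c_{ix}^2(X_{ix}+\lambda_{ix}),\qquad v'_x=\sum_{i\in B}(Y_{ix}+\lambda_{ix}).$$
On $\mathcal G$ we have $v_x,v'_x\le d$ and $v'_x\le b(3\bar\lambda_x+L)$. Moreover, $v_x\le4\kappa b\bar w_x$ if $c=w$, and $v_x\le\bar w_x^2\,b(3\bar\lambda_x+L)$ if $c=\bar w$. Together with (13), these give
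$$\bar w_xv'_x\le\Delta_B,\qquad v_xv'_x\le\Delta_B^2.\tag{15}$$
The same bounds hold with $X$ and $Y$ exchanged.

*Type II.* By (13) and (15), the quantity $v$ in (4) is at most $\Delta_BW(B)/b$. Hence $|\mathrm{II}|\lesssim\sqrt{L\Delta_BW(B)}$.

*Type III.* Let $\alpha_x=\sum_ic_{ix}\xi_{ix}$. Condition on $Y$, discard the columns with $v'_x=0$, and apply (5) to each other column with $a=\Delta_B^2/v'_x$. The columns are independent, and $v_x\le a$ on $\mathcal G$. So, except with probability $e^{-t}$,
$$\sum_x\alpha_x^2v'_x\le2\sum_xv_xv'_x+4\Delta_B^2t.$$

We have $E\sum_xv_xv'_x=4b\Gamma$. Applying (2) to the independent variables $\min\{1,v_xv'_x/\Delta_B^2\}$ gives $\sum_xv_xv'_x\le8b\Gamma+\Delta_B^2t$ on $\mathcal G$.

Finally, condition on $X$ and apply (4) to $\zeta$, with coefficients $\alpha_x$ and $a=16b\Gamma+6\Delta_B^2t$. By (14),
$$|\mathrm{III}|\lesssim\sqrt{L(Z(B)+W(B))}+L\Delta_B.$$

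*Type I.* We claim that for every $P$ with at most $k$ parts,
$$\sum_{B\in P}|\mathrm I|\lesssim\sqrt{LM\,W(P)}+LM.\tag{16}$$

Suppose first that $M=m\kappa$. On $\mathcal G$, the quantity $v$ in (4) is at most $4\kappa W(B)$. So $|\mathrm I|\lesssim\sqrt{Lb\kappa W(B)}$, and Cauchy–Schwarz gives (16).

Suppose next that $M=kd$. Write $e=e'+e''$, where $e''_{ix}=(\lambda_{ix}-d/b)_+$. Since $\bar\lambda_x\le d/b$, we have
$$|e'|\le d/b,\qquad |e'|+e''=|e|,\qquad \lambda e'^2\le(d/b)e^2.$$
By (3), the contribution of $e'$ is $O(\sqrt{LdW(B)}+Ld)$ for each part.

The contribution of $e''$ from row $i$ depends only on the pair $(i,b)$, and there are only $m^2$ such pairs. We may therefore apply (3) to each pair with $t=L$. If $b_i$ is the size of the true cluster of row $i$, then (9) gives $\lambda_{ix}\le d/b_i$. So row $i$ contributes
$$O\left(\sqrt{\frac{Ld}{b_i}\sum_xw_{ix}e_{ix}^2}+\frac{Ld}{b_i}\right).$$
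Since $\sum_i1/b_i\le k$, Cauchy–Schwarz again gives (16).

*Summing up.* Write $W=W(P)$. We have $M\ge k$ and $\sum_B\Delta_B\lesssim M+\sqrt{MW}$. Therefore
$$|\mathcal E(P)|\lesssim\sqrt{LkZ}+LM+L\sqrt{MW}+\sqrt L\,M^{1/4}W^{3/4}.$$
By Young's inequality, for all $P$ with at most $k$ parts,
$$|\mathcal E(P)|\le\tfrac12W(P)+O\big(\sqrt{LkZ}+L^2M\big).$$
The true partition $P^\circ$ has $W(P^\circ)=0$, whatever the weights. By (12) and the choice of $\hat P$, we have $W(\hat P)\le|\mathcal E(\hat P)|+|\mathcal E(P^\circ)|$. The lemma follows. $\square$

**The final check.** Condition on $\hat P$, and write $W=W(\hat P)$ and $T=T_{X',Y'}(\hat P)$. The following variance bounds use (10) but not clusterability.

The middle term of (12) has variance at most $Z$. Different parts are independent, so by (10), (13) and (14) the terms of types I, II and III have total variances $O(\kappa W)$, $O((\kappa+\sqrt W)W)$ and $O(Z+W)$. Hence
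$$ET=W,\qquad\mathrm{Var}\,T\lesssim Z+\kappa W+W^{3/2}.\tag{17}$$
The statistic $\hat Z=\sum w_{ix}X'_{ix}Y'_{ix}$ has mean $Z$ and variance $\sum w_{ix}^2(\lambda_{ix}^2+2\lambda_{ix}^3)\le3\kappa Z$.

Suppose that $D$ is $k$-clusterable. Lemmas 2 and 3 and (8) give $Z\le Z_0$ and $W\le\tau$. Markov's and Chebyshev's inequalities show that both conditions in step (iv) hold with probability $0.98$.

Suppose that $D$ is $\varepsilon$-far. Using the averages of the parts of $\hat P$ as centers gives $\sum_{i,x}|e_{ix}|\ge2\varepsilon ms$. By Cauchy–Schwarz and (10),
$$W\ge\frac{(2\varepsilon ms)^2}{mnL}=4\tau.$$
If $Z>200Z_0$, then $\hat Z>100Z_0$ with probability $0.99$, because $Z_0\ge C_2\kappa$. Otherwise, (8) and (17) give $T\ge W/2\ge2\tau$ with probability $0.99$. The tester rejects in either case.

The total error probability is below $0.1$, and the expected number of samples is $O(ms)$. Stopping at a large constant multiple of this number proves the theorem. $\square$

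### 5.4 Proof of Theorem 3

Let $J=\lceil(j+3)\log_2n\rceil$, $s=n^{1/2-1/(2j)}/J^3$ and $a=s/n$. On polynomials of degree at most $J$, consider the functional
$$f\mapsto\tfrac12\big(f(0)+f(2a)\big)-f(a).$$
Two applications of Markov's inequality bound its absolute value by $2a^2J^4\max_{[0,1]}|f|$. By duality and Carathéodory's theorem, it is represented by a signed measure $\nu^+-\nu^-$ on at most $J+2$ points of $[0,1]$. It vanishes on constants, so both parts have the same mass $\omega\le a^2J^4$. The probability measures
$$\nu_0=\frac{\delta_a+\nu^+}{1+\omega},\qquad\nu_1=\frac{\frac12\delta_0+\frac12\delta_{2a}+\nu^-}{1+\omega}$$
thus have the same first $J$ moments.

Draw all the rates $\lambda_{ix}$ independently from $\nu_0$, or all from $\nu_1$. Let $D_i$ be row $i$ of $\lambda$, normalized, and observe independent counts $\mathrm{Poi}(\lambda_{ix})$. Expanding the Poisson probabilities as power series shows that the two laws of one count differ by at most $\sum_{t>J}2^t/t!\le2^{-J}$. The two laws of the whole count matrix therefore differ by at most $mn2^{-J}=o(1)$.

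Call a cell *exceptional* if its rate was drawn from $\nu^+$ or $\nu^-$. A row has at least $t$ exceptional cells with probability at most $(n\omega)^t\le(n^{-1/j}J^{-2})^t$. Hence, with probability $1-o(1)$, every row has $O_j(1)$ exceptional cells and total rate in $[s/2,2s]$.

Under $\nu_0$, rows with fewer than $j$ exceptional cells take at most $\sum_{t<j}(n(J+2))^t=o(k)$ values. The expected number of other rows is at most $m/(nJ^{2j})=o(k)$. So $D$ is $k$-clusterable with probability $1-o(1)$.

Under $\nu_1$, with probability $1-o(1)$, any two rows have at least $n/5$ columns in which their rates are $2a$ and $0$ respectively. They are then at distance at least $1/5$. So $\mathrm{dist}_k(D)\ge(1-k/m)/10\ge1/20$.

With probability $1-o(1)$, the counts supply at least $s/4$ independent samples from every $D_i$. With the same probability, $\lfloor ms/10\rfloor$ uniformly random indices contain no row more than $s/4$ times. We could therefore simulate any tester that uses at most $ms/10$ samples and distinguish the two count matrices. This is impossible, so $Q^*>ms/10$. $\square$

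## 6 Conclusion

We determined, up to logarithmic factors, how many passive samples are needed to test whether distributions on a large alphabet form $k$ clusters. Compared with $k=1$, the two terms of the sample complexity grow by factors of $k^{2/3}$ and $k^{1/2}$. The result covers all $k\le m/C$ and $\varepsilon\le1/C$ when $m\le n^{2/3}$.

In the window $n/m<k<\min\{m^2/n,\ m/n^{1/4}\}$, our upper and lower bounds need not match. Theorem 3 shows that a different formula is required in part of this window. The exact complexity there remains open, as does the complexity of polynomial-time testing.

## References

[1] R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 9(8):295–347, 2013.

[2] I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[3] S. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

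[4] G. Kumar, Y. Pote and J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.

[5] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan and Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951, 2026.

[6] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[7] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

[8] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[9] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[10] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

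[11] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[12] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[13] V. de la Peña, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

[14] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
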